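# Stable Sparsity Order Estimation from a Minimal Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semper, Römer, Hotz and Del Galdo showed that the sparsity order of a signal can be read off the rank of a matrix formed from one compressed observation vector. Using samples repeatedly reduces the number of measurements for order $K$ from $K^2$ to $2K-1$. We ask how many measurements are needed if the singular values of this matrix must match the moduli of the signal entries up to a constant factor, as estimation of the effective sparsity by thresholding requires. We allow every measurement matrix and every linear rule for forming the matrix. We determine the answer up to constants for every signal length $N$, every $K\ge2$ and every fraction $\delta\le 1/2$ of exceptional supports. For typical supports, order $K\log K$ measurements are necessary and sufficient, whereas both original designs need order $K^2$. For all supports the answer is $\min\{N,K^2\log^2N\}$, so that no reuse of samples gains more than a constant factor. In particular, the Khatri-Rao product of any two restricted isometries of order $K$ has rank at least of this order.

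## I. Introduction

A $K$-sparse vector $x\in\mathbb C^N$ can be recovered stably from $m=O(K\log(eN/K))$ linear measurements $b=Ax$. The sparsity order is often unknown, and it is useful to estimate it without running a recovery algorithm.

Semper, Römer, Hotz and Del Galdo [1] do this by cutting $b$ into blocks and using these as the columns of a matrix $B$. They characterize the matrices $A$ for which the rank of $B$ equals the sparsity order. Disjoint blocks lead to Khatri-Rao products and need $K^2$ measurements. Overlapping blocks force a Vandermonde factor and need as few as $2K-1$.

In practice the rank is estimated by counting large singular values, so these must reflect the sizes of the signal entries. This raises a question that the exact theory leaves open. How much of the saving from repeated samples survives once $B$ has to be well conditioned, and which arrangement of the samples is then best?

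### A. Related Work

Other estimators of sparsity from linear measurements are studied in [2], [3]. For Fourier measurements, the singular values of Hankel matrices are controlled by the conditioning of their Vandermonde factors [4], [5]. Recent work extends this to source counting with generalized Hankel matrices [6] and compares the effective rank of a Hankel matrix with the effective Fourier sparsity [7]. These results concern particular arrangements. We are not aware of a superlinear lower bound that covers all of them.

If two matrices with $N$ columns have Kruskal rank $K$, their Khatri-Rao product has Kruskal rank at least $\min\{N,2K-1\}$ [8]. A quantitative version is given in [9]. Restricted isometry constants of Khatri-Rao products are bounded in [10], [11]. We need a lower bound on the rank of the product when the factors may have arbitrarily many rows.

A quadratic worst-case bound can be anticipated from two results for $N\gg K^2$. Deterministic recovery with entrywise error $\|x\|_1/K$ needs order $K^2$ measurements, by arguments of Gluskin and Ganguly (see [12]). Matrices of coherence $1/K$ need order $K^2\log N/\log K$ rows [13]. Both tasks can be solved with $O(K^2\log N)$ rows [12], so neither accounts for the rate $K^2\log^2N$ found here.

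We use several known ideas: hashing into buckets [14], the trace argument for the Welch bound [15], Maurey's sampling method [16], the second moment method for mixtures [17], matching pursuit [18] and Sudakov's inequality [19].

### B. Contributions

Suppose that a fraction $\delta\in[0,1/2]$ of the supports of size $K$ may fail, and put
$$\Lambda=\min\{\log(K/\delta),\ K\log N\},\tag{1}$$
where $\log(K/0)=\infty$. Our main result, Theorem IV.3, states that the least number of measurements for a bounded distortion of the singular values has order
$$\min\{N,\ \Lambda(K+\Lambda)\}.\tag{2}$$
Apart from the cap at $N$, this gives three regimes.

| Fraction of failing supports | Order of the optimal $m$ |
|---|---|
| $e^{-K}\le\delta\le1/2$ | $K\log(K/\delta)$ |
| $N^{-K}\le\delta\le e^{-K}$ | $\log^2(1/\delta)$ |
| $\delta=0$ | $K^2\log^2N$ |

The upper bound comes from a block diagonal arrangement. At $\delta=1/2$ it uses $O(K\log K)$ measurements, while both designs of [1] need order $\min\{N,K^2\}$ (Theorem II.1).

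Most of the work lies in the lower bound, which holds for every linear arrangement. In the first regime it holds even if the signal is exactly sparse and only measurement noise has to be tolerated.

### C. Notation

We write $[N]=\{1,\dots,N\}$, and $X_S$ for the submatrix of $X$ with columns in $S$. The Kronecker and Khatri-Rao products are $\otimes$ and $\diamond$. We put $\langle u,v\rangle=u^{\mathrm H}v$ and $(u,v)=\operatorname{Re}\langle u,v\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\sigma_{\min}(X)=\min_{\|z\|=1}\|Xz\|$.

The singular values $\sigma_j(X)$ and the moduli $|x|_{(j)}$ of the entries of $x$ are listed in decreasing order and padded with zeros. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $2\le K\le N$ and $0\le\delta\le1/2$.

## II. Stable Sparsity Order Estimation

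### A. Data Model Setup

We observe $b=Ax+n$, where $n$ is noise. A *design* with $m$ measurements consists of a matrix $A\in\mathbb C^{m\times N}$ and a linear map $\mathcal R:\mathbb C^m\to\mathbb C^{\ell\times k}$, with $\ell$ and $k$ arbitrary. We write $B(x)=\mathcal R(Ax)$. This includes disjoint blocks, overlapping blocks, multilevel Hankel matrices and any linear preprocessing.

**Definition II.1.** Let $\kappa\ge1$. A design is *$\kappa$-stable on* $S\subset[N]$ if
$$\kappa^{-1}|x|_{(j)}\le\sigma_j(B(x))\le\kappa\,|x|_{(j)}\quad\text{for all }j\ge1\tag{3}$$
and all $x$ supported in $S$. It is *weakly $\kappa$-stable on* $S$ if the left inequality holds for all such $x$ and the right inequality holds for the 1-sparse ones.

In either case, the *failure rate* is the fraction of $K$-element sets on which the property fails.

Stability on $S$ passes to subsets, so $K$ is the largest order to be estimated. Randomized designs are also covered. After a random permutation of the columns, a design with failure rate $\delta$ is stable on each fixed $K$-set with probability $1-\delta$. Conversely, a random design with that property has a realization with failure rate at most $\delta$.

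### B. The factors of a stable design

Part i) of the next lemma is standard; see [7, Prop. 4.4] for the Hankel case.

**Lemma II.1.** *Let $\Psi$ and $\Phi$ each have $s$ columns of unit norm, and put $M(z)=\Psi\operatorname{diag}(z)\Phi^{\mathrm T}$.*

*i) For all $z$ and $j$,*
$$\sigma_{\min}(\Psi)\sigma_{\min}(\Phi)\,|z|_{(j)}\le\sigma_j(M(z))\le\|\Psi\|\|\Phi\|\,|z|_{(j)}.$$

*ii) If $\sigma_s(M(\zeta))\ge a>0$ for all $\zeta\in\{\pm1\}^s$, then $\sigma_{\min}(\Psi),\sigma_{\min}(\Phi)\ge a$.*

*iii) If $\|M(\zeta)\|\le a$ for all $\zeta\in\{\pm1\}^s$, then $\|\Psi\|,\|\Phi\|\le a$.*

*Proof.* For i), apply $\sigma_j(XYZ)\le\|X\|\sigma_j(Y)\|Z\|$ to $M(z)$. If both factors are injective, apply it also to $\operatorname{diag}(z)=\Psi^+M(z)(\Phi^+)^{\mathrm T}$. Otherwise the lower bound is zero.

For independent uniform signs and any vector $v$,
$$\mathbb E\|M(\zeta)^{\mathrm H}v\|^2=\sum_i|\langle\psi_i,v\rangle|^2=\|\Psi^{\mathrm H}v\|^2.$$
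This proves iii) for $\Psi$. In ii), every $M(\zeta)$ has rank $s$, so $\Psi$ has rank $s$ and the same range. For unit vectors $v$ in this range the left side is at least $a^2$, which proves ii) for $\Psi$. Transposition gives the claims for $\Phi$. ∎

**Corollary II.1.** *Suppose a design with $m$ measurements is weakly $\kappa$-stable with failure rate at most $\delta$, and put $\alpha=\kappa^{-2}$. Then there are matrices $\Psi,\Phi$ with $N$ unit columns such that $\operatorname{rk}(\Phi\diamond\Psi)\le m$ and*
$$\sigma_{\min}(\Psi_S),\ \sigma_{\min}(\Phi_S)\ge\alpha\quad\text{for all but at most a fraction }\delta\text{ of the }K\text{-sets }S.\tag{4}$$
*If the design is $\kappa$-stable with failure rate at most $\delta$, they can be chosen so that also*
$$\|\Psi_S\|,\ \|\Phi_S\|\le1/\alpha\quad\text{for all but at most a fraction }\delta\text{ of the }K\text{-sets }S.\tag{5}$$

*Proof.* Call a $K$-set good if the assumed form of stability holds on it. If $i$ lies in a good set, then (3) for $x=e_i$ gives $B(e_i)=c_i\psi_i\phi_i^{\mathrm T}$ with unit vectors $\psi_i,\phi_i$ and $c_i\in[\kappa^{-1},\kappa]$. For each remaining index, copy one of these pairs of vectors.

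All matrices $\psi_i\phi_i^{\mathrm T}$ lie in the range of $\mathcal R$, which gives the rank bound. On a good set, insert $x_i=\zeta_i/c_i$ in (3) and apply Lemma II.1 ii), and in the stable case also iii). ∎

### C. Thresholding in the presence of noise

Suppose a design is $\kappa$-stable on $S$ and satisfies $\|\mathcal R(n)\|\le\|n\|$, as the design in Section III does. Put $\varepsilon=1/(4\kappa^2)$. Let $\|n\|\le\varepsilon$, and let $x$ be supported in $S$ with every entry of modulus at least $1$ or at most $\varepsilon$. By Weyl's inequality, the number of singular values of $\mathcal R(b)$ above $1/(2\kappa)$ equals the number of large entries.

The converse also holds. In stating it we absorb the threshold into $\mathcal R$.

**Lemma II.2.** *Let the columns $a_i$ of $A$ have norm at most one, and let $0<\varepsilon<1$. Call $x$ correctly counted if, for all $\|n\|\le\varepsilon$,*
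$$\#\{j:\sigma_j(\mathcal R(Ax+n))>1\}=\#\{i:|x_i|\ge1\}.$$

*i) If every $x$ supported in $S$ with no modulus in $(0,1)$ is correctly counted, the design is weakly $\varepsilon^{-2}$-stable on $S$.*

*ii) If every $x$ supported in $S$ with no modulus in $(\varepsilon,1)$ is correctly counted, the design is $\varepsilon^{-3}$-stable on $S$.*

*Proof.* For $i\in S$, the signals $te_i$ with $t\ge1$ show that $B(e_i)=c_i\psi_i\phi_i^{\mathrm T}$ with unit vectors $\psi_i,\phi_i$ and $c_i>1$. Taking $x=0$ and $n=\varepsilon a_i$ gives $c_i\le1/\varepsilon$.

The signals with entries $\pm1/(\varepsilon c_i)$ on $S$ and Lemma II.1 ii) give $\sigma_{\min}(\Psi_S),\sigma_{\min}(\Phi_S)\ge\varepsilon$. In case ii), the signals with entries $\pm\varepsilon/c_i$ and Lemma II.1 iii) also give $\|\Psi_S\|,\|\Phi_S\|\le1/\varepsilon$. Now apply Lemma II.1 i). ∎

Thus tolerance to noise requires weak stability, and tolerance to both noise and small entries requires stability.

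### D. Non-overlapping and overlapping blocks

The non-overlapping designs of [1] have $m=k\ell$. The overlapping designs have $B(x)=\hat\Psi\operatorname{diag}(x)V^{\mathrm T}$, where $V$ has columns $v(z_i)=(1,z_i,\dots,z_i^{k-1})^{\mathrm T}$ and $k\le m$. Both families are quadratic even for typical supports, whatever complex nodes $z_i$ are chosen.

**Theorem II.1.** *If a design from either family is weakly $\kappa$-stable with failure rate at most $1/2$, then $m\ge c\kappa^{-4}\min\{N,K^2\}$.*

*Proof.* Without overlap, rank $K$ requires $k,\ell\ge K$.

With overlap, put $\alpha=\kappa^{-2}$ and $\phi(z)=v(z)/\|v(z)\|$. For $q=|z|^2<1$,
$$\frac{\|v'(z)\|^2}{\|v(z)\|^2}\le\frac{\sum_{j=0}^{k-1}(j+1)^2q^j}{\sum_{j=0}^{k-1}q^j}\le\min\Big\{k^2,\frac{1+q}{(1-q)^2}\Big\}\le\min\Big\{k,\frac1{1-|z|}\Big\}^2.$$
Here we used that the weighted average increases with $k$. Hence $\phi$ is $2^a$-Lipschitz on the disc $|z|\le1-2^{-a}$, and $k$-Lipschitz on the closed unit disc.

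Cut the unit disc along the circles of radius $1-2^{-a}$ for $1\le a\le\lceil\log_2k\rceil$. Split each resulting ring of width $2^{-a}$ into at most $C2^a/\alpha^2$ cells of diameter at most $\alpha2^{-a}$. For $|z|>1$, use that $v(z)$ is a multiple of the reversal of $v(1/z)$. This partitions $\mathbb C$ into $M\le Ck/\alpha^2$ cells. Within a cell, any two vectors $\phi(z)$ are at distance at most $\alpha$ up to a phase.

By the proof of Corollary II.1, the nodes of a good $K$-set lie in distinct cells. If $M\ge N$ we are done. Otherwise $K\le M<N$, and Maclaurin's inequality for the numbers of nodes in the cells gives
$$\frac12\le\frac{\binom MK(N/M)^K}{\binom NK}=\prod_{a=0}^{K-1}\frac{1-a/M}{1-a/N}\le\exp\Big(-\binom K2\Big(\frac1M-\frac1N\Big)\Big).$$
Therefore $1/M\le1/N+3/K^2$. ∎

## III. Sensing Matrix Design

We split the coordinates into buckets and apply the non-overlapping design within each bucket. The quadratic cost is then paid only for the support elements that share a bucket.

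**Algorithm III.1** (Block diagonal design).

*Input:* $N$, $K$, $\delta$ and $\kappa>1$.

*Output:* A design $(A,\mathcal R)$.

*Procedure:*

1. With $\Lambda$ from (1), set $d=\lceil K/\Lambda\rceil$ and $r=\lceil C_\kappa\Lambda\rceil$, where $C_\kappa$ is sufficiently large.
2. For $i\in[N]$, draw $h(i)\in[d]$ and $\xi_i\in\{\pm r^{-1/2}\}^r$, all independently and uniformly.
3. Let $A$ have the columns $e_{h(i)}\otimes\xi_i\otimes\xi_i\in\mathbb C^{dr^2}$.
4. To form $\mathcal R(b)$, cut $b$ into $d$ pieces of length $r^2$ and reshape them into the $r\times r$ blocks of a block diagonal matrix.

The columns of $A$ have unit norm, and $\|\mathcal R(n)\|\le\|n\|$.

**Theorem III.1.** *Algorithm III.1 uses $O_\kappa(\Lambda(K+\Lambda))$ measurements. With probability at least $1/2$, its output is $\kappa$-stable with failure rate at most $\delta$.*

*Proof.* We have $e^\Lambda\ge\max\{4,K\}$, so $d\le e^\Lambda$. The bound on $m=dr^2$ is immediate. Moreover, $B(x)=\Psi\operatorname{diag}(x)\Psi^{\mathrm T}$ with $\psi_i=e_{h(i)}\otimes\xi_i$.

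Fix a $K$-set $S$ and a bucket. The number $s$ of elements of $S$ in this bucket is binomial with mean at most $\Lambda$. Thus $\mathbb Ee^s\le e^{2\Lambda}$ and $\mathbb P(s>5\Lambda)\le e^{-3\Lambda}$.

By [19, Thm. 4.6.1], all $s$ singular values of an $r\times s$ matrix of independent signs lie within $C(\sqrt s+u)$ of $\sqrt r$ with probability at least $1-2e^{-u^2}$. Condition on $h$, suppose $s\le5\Lambda$, and take $u=2\sqrt\Lambda$. If $C_\kappa$ is large, the matrix of the corresponding $\xi_i$ has its singular values in $[\kappa^{-1/2},\kappa^{1/2}]$, except with probability at most $e^{-3\Lambda}$.

Columns of $\Psi$ from different buckets are orthogonal. By Lemma II.1 i), the design is therefore $\kappa$-stable on $S$ except with probability at most $2de^{-3\Lambda}\le e^{-\Lambda}/2$. By Markov's inequality, with probability at least $1/2$ the failure rate is less than
$$e^{-\Lambda}=\max\{\delta/K,\ N^{-K}\}.$$
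A failure rate less than $N^{-K}$ is zero, since $\binom NK\le N^K$. ∎

**Remark 1.** For $\Lambda\ge K$ there is one bucket, and the algorithm returns a non-overlapping design of [1]. For $\Lambda<K$ it has an equivalent form with repeated samples. Replace $e_{h(i)}$ by $d^{-1/2}(\omega^{ah(i)})_{a=0}^{d-1}$, where $\omega$ is a primitive $d$-th root of unity. Place piece number $a+a'\bmod d$ of $b$, reshaped and scaled by $d^{-1/2}$, in block position $(a,a')$. This changes $B(x)$ only by unitary factors. So a Vandermonde factor is useful, provided that both factors of $B(x)$ also contain an unstructured part.

## IV. Lower Bounds on the Number of Measurements

In Sections IV-A to IV-C, $\Psi$ and $\Phi$ are arbitrary matrices with $N$ unit columns that satisfy (4) for some $0<\alpha\le1$, and $m=\operatorname{rk}(\Phi\diamond\Psi)$. Lemma II.1 i) gives $m\ge K$.

Call a nonempty set $T$ *degenerate* if $\sigma_{\min}(\Psi_T)<\alpha$ or $\sigma_{\min}(\Phi_T)<\alpha$. Supersets of degenerate sets are degenerate. Hence, for every $s\le K$, at most a fraction $\delta$ of the $s$-sets is degenerate. Condition (5) passes to smaller sets in the same way.

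### A. A Welch bound for Khatri-Rao products

For $j\in I\subset[N]$, define the *leakage*
$$\lambda_\Psi(j,I)=\min\Big\{\sum_{i\in I\setminus\{j\}}|\langle v,\psi_i\rangle|^4:\ \langle v,\psi_j\rangle=1\Big\},$$
and define $\lambda_\Phi(j,I)$ likewise. It measures how well a linear filter can isolate column $j$. The fourth power allows us to treat the two factors separately.

**Lemma IV.1.** *Let $I\subset[N]$ and $\theta>0$.*

*i) At most $m(1+\theta)$ indices $j\in I$ satisfy both $\lambda_\Psi(j,I)\le\theta$ and $\lambda_\Phi(j,I)\le\theta$.*

*ii) If $\lambda_\Psi(j,I)>\theta$, then $\psi_j=\Psi y$ for some $y$ supported in $I\setminus\{j\}$ with $\sum_i|y_i|^{4/3}\le\theta^{-1/3}$. The same holds for $\Phi$.*

*Proof.* i) Let $J$ be the set of these indices, with minimizers $v_j$ for $\Psi$ and $w_j$ for $\Phi$. The matrix
$$G_{ji}=\langle w_j\otimes v_j,\phi_i\otimes\psi_i\rangle=\langle w_j,\phi_i\rangle\langle v_j,\psi_i\rangle,\qquad i,j\in J,$$
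has unit diagonal and rank at most $m$. The Cauchy-Schwarz inequality gives $\|G\|_F^2\le|J|(1+\theta)$. Hence
$$|J|^2=|\operatorname{tr}G|^2\le m\|G\|_F^2\le m|J|(1+\theta).$$

ii) By homogeneity, $(\langle\psi_i,v\rangle)_{i\in I\setminus\{j\}}\mapsto\langle\psi_j,v\rangle$ is a well-defined linear functional of norm at most $\theta^{-1/4}$ on a subspace of $\ell_4$. Its Hahn-Banach extension is represented by a vector $y$ with $\|y\|_{4/3}\le\theta^{-1/4}$, and $\Psi y=\psi_j$. ∎

### B. Moderate failure rates

If $m$ is small, Lemma IV.1 expresses many columns through other columns with small coefficients. We show that a random support is then likely to contain a sampled version of one of these relations.

**Theorem IV.1.** *Condition (4) implies $m\ge c\alpha^4\min\{N,\ K^2,\ K\log(K/\delta)\}$.*

*Proof.* Put
$$\theta=\frac N{8m},\qquad p=\frac K{100N},\qquad\Gamma=\frac{400}{\alpha^4\theta p}=\frac{320000\,m}{\alpha^4K},\qquad M=\Big\lfloor\frac K{400\Gamma}\Big\rfloor.$$
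If $\theta<400\alpha^{-4}$, then $m\ge c\alpha^4N$. If $M<24$, then $m\ge c\alpha^4K^2$. We therefore assume $\theta\ge400\alpha^{-4}$ and $M\ge24$. Then $m(1+\theta)\le N/4$ and $320000\le\Gamma\le K/9600$.

*Step 1: Collecting relations.* Start with $I_1=[N]$. In round $a=1,\dots,M$, draw $j_a$ uniformly from $[N]$, independently of the past. The round *succeeds* if $j_a\in I_a$ and one of the two leakages at $(j_a,I_a)$ exceeds $\theta$. After an unsuccessful round, put $I_{a+1}=I_a$.

In a successful round, choose $y=y^{(a)}$ from Lemma IV.1 ii) by a fixed rule, and put
$$\pi_i=\pi_i^{(a)}=\max\{p,\ 20\alpha^{-2}\theta^{-1/3}|y_i|^{2/3}\},\qquad W_a=\{i:\pi_i>p\},\qquad I_{a+1}=I_a\setminus W_a.$$
Since $|y_i|^{2/3}\le\theta^{-1/6}$, we have $\pi_i\le1$. Since $W_a\subset I_a$, the sets $W_a$ are disjoint. The bound on $y$ gives
$$\sum_i\frac{|y_i|^2}{\pi_i}\le\frac{\alpha^2}{20},\qquad p|W_a|\le\sum_{i\in W_a}\pi_i\le\sum_{i\in W_a}\frac{\pi_i^2}p\le\Gamma.\tag{6}$$

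At most $M\Gamma/p\le N/4$ indices are ever removed. By Lemma IV.1 i), each round thus succeeds with conditional probability at least $1/2$. Comparison with a binomial variable and Hoeffding's inequality show that at least $M/4$ rounds succeed with probability at least $1-e^{-M/8}\ge0.95$.

*Step 2: Sampling one relation.* Independently of Step 1, let $T$ contain each index independently with probability $p$, and denote its law by $P$. Let $\mathcal E$ be the event that
$$U=T\cup\{j_1,\dots,j_M\}$$
is degenerate and has at most $K$ elements. The law of $U$ is invariant under permutations, so $\mathcal E$ has probability at most $\delta$.

Now fix $j_1,\dots,j_M$ with at least $M/4$ successes. For a successful round $a$, let $Q_a$ be the law under which $T$ contains each $i$ independently with probability $\pi_i^{(a)}$. Suppose the relation of this round concerns $\Psi$; the other case is identical. The vector
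$$z=e_{j_a}-\sum_{i\in T}\frac{y_i}{\pi_i}e_i$$
is supported in $U$, and $\|z\|\ge1$ because $y_{j_a}=0$. Under $Q_a$, the vector $\Psi z$ has mean zero. By independence and (6),
$$\mathbb E\|\Psi z\|^2\le\alpha^2/20,\qquad\mathbb E|T|\le pN+\Gamma\le K/50.$$
By Markov's inequality, with probability at least $0.9$ both $\|\Psi z\|<\alpha$ and $|T|\le K/2$ hold. As $M\le K/2$, we obtain $Q_a(\mathcal E)\ge0.9$.

*Step 3: Returning to uniform supports.* The density $Z_a=dQ_a/dP$ depends only on $T\cap W_a$. These densities are therefore independent under $P$. They have mean one, and by (6),
$$\mathbb E_PZ_a^2=\prod_{i\in W_a}\Big(\frac{\pi_i^2}p+\frac{(1-\pi_i)^2}{1-p}\Big)\le\prod_{i\in W_a}\Big(1+\frac{\pi_i^2}p\Big)\le e^\Gamma.$$
Their average $Z$ over the successful rounds satisfies $\mathbb E_PZ^2\le1+4e^\Gamma/M$ and $\mathbb E_P[Z1_{\mathcal E}]\ge0.9$. The Cauchy-Schwarz inequality gives $P(\mathcal E)\ge0.81/(1+4e^\Gamma/M)$. Averaging over $j_1,\dots,j_M$ yields
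$$\delta\ge\frac{3/4}{1+4e^\Gamma/M}.$$
Since $\delta\le1/2$, it follows that $M/\delta\le16e^\Gamma$. With $M\ge K/(800\Gamma)$ we get $K/\delta\le12800\,\Gamma e^\Gamma\le e^{2\Gamma}$. This is $m\ge c\alpha^4K\log(K/\delta)$. ∎

### C. Small failure rates

The preceding argument stops at $K^2$, because a support has room for only $K$ sampled indices. To go further we also use (5). Throughout this subsection, assume (4), (5) and
$$8\le L\le\min\{\log(N/K),\ K^{-1}\log(1/\delta)\}.\tag{7}$$
Put
$$\rho=\frac1{\alpha\sqrt K},\qquad D=\alpha^{-4}\Big(1+\frac N{K^2L^2}\Big),$$
so that $N\rho^4/L^2\le D$. We will show that most columns have leakage at most $C\alpha^{-4}D$. The two lemmas below are stated for $\Psi$ and hold equally for $\Phi$.

**Lemma IV.2.** *i) For a unit vector $v$, the set $H_v=\{i:|\langle v,\psi_i\rangle|>\rho\}$ satisfies*
$$|H_v|\le2Ne^{-L},\qquad\sum_{i\in H_v}|\langle v,\psi_i\rangle|^4\le CD.$$

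*ii) A closed ball of radius $\alpha/2$ contains $\psi_i$ for at most $2Ne^{-L}$ indices $i$.*

*Proof.* Let $1\le s\le K$. Suppose that all $s$-subsets of a set $I$ are degenerate, or that all of them violate the norm bound in (5). If $|I|\ge s$, then $\delta\ge\binom{|I|}s/\binom Ns\ge((|I|-s)/N)^s$. In all cases,
$$|I|\le s+Ne^{-KL/s}.\tag{8}$$
For $s=K$, the right side is at most $2Ne^{-L}$ by (7). Two columns at distance at most $\alpha$ form a degenerate set, which proves ii).

Let $N_s$ count the indices with $|\langle v,\psi_i\rangle|^2>1/(\alpha^2s)$. Any $s$ of them form a set $T$ with $\|\Psi_T\|>1/\alpha$, so $N_s$ obeys (8). In particular, $|H_v|=N_K\le2Ne^{-L}$.

We have $N_1=0$. An index counted by $N_s$ but not by $N_{s-1}$ has $|\langle v,\psi_i\rangle|^2\le2/(\alpha^2s)$. Summation by parts gives
$$\sum_{i\in H_v}|\langle v,\psi_i\rangle|^4\le\frac4{\alpha^4}\sum_{s=2}^K\frac{N_s-N_{s-1}}{s^2}\le\frac4{\alpha^4}\Big(\frac{N_K}{K^2}+2\sum_{s=2}^{K-1}\frac{N_s}{s^3}\Big).$$
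Since $e^{-u}\le6/u^3$ for $u>0$, (8) gives $N_s\le s+6Ns^3/(KL)^3$. Inserting this bound proves i). ∎

The correlations below $\rho$ could still contribute $N\rho^4$ to the fourth moment, which is too large by a factor $L^2$. We remove this factor by subtracting a short vector from each column.

**Lemma IV.3.** *There are vectors $u_1,\dots,u_N$ with $\|u_i\|\le3\rho$ such that*
$$\sum_{i=1}^N|\langle v,\psi_i-u_i\rangle|^4\le CD\quad\text{for every unit vector }v.$$

*Proof.* Put $t_0=\rho\sqrt{8/L}\le\rho$. We run a matching pursuit on all columns at once, starting from $u_i=0$ and $\gamma_i=0$. Index $i$ is *active* if $\gamma_i\le\rho^2$ and $\|u_i\|\le2\rho$, and *frozen* otherwise.

Repeat the following step as long as possible. Choose a unit vector $v$ and $t\in[t_0,\rho]$ such that at least $N(t_0/t)^6$ active indices satisfy $(v,\psi_i-u_i)\ge t$. For all these indices, add $tv$ to $u_i$ and $t^2$ to $\gamma_i$.

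An update lowers $\|\psi_i-u_i\|^2$ by at least $t^2$. Hence at all times
$$\|\psi_i-u_i\|^2\le1-\gamma_i,\qquad\gamma_i\le2\rho^2,\qquad\|u_i\|\le3\rho.\tag{9}$$
Let $v_a,t_a$ be the choices in step $a$. This step raises $\sum_i\gamma_i$ by at least $Nt_0^2(t_0/t_a)^4$, so
$$\sum_a(t_0/t_a)^4\le2\rho^2/t_0^2=L/4.\tag{10}$$
Each term is at least $(t_0/\rho)^4$, so the process stops. We consider its final state.

*The vectors $u_i$ take few values.* Each is of the form $\sum_{a\in F}t_av_a$ for a set $F$ of steps with $\sum_{a\in F}(t_a/t_0)^2\le L/4$. By (10) and the inequality $e^{-u}\le u^{-2}$, the number of such sets is at most
$$e^{L/4}\prod_a\big(1+e^{-(t_a/t_0)^2}\big)\le\exp\Big(\frac L4+\sum_a(t_0/t_a)^4\Big)\le e^{L/2}.$$

*Few indices are frozen.* The first inequality in (9) reads $2(u_i,\psi_i)\ge\|u_i\|^2+\gamma_i$. For frozen $i$ it implies $u_i\ne0$ and
$$\Big(\frac{u_i}{\|u_i\|},\psi_i\Big)\ge\max\Big\{\frac{\|u_i\|}2,\sqrt{\gamma_i}\Big\}>\rho.$$
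By Lemma IV.2 i), each value of $u_i$ is shared by at most $2Ne^{-L}$ frozen indices. So at most $2Ne^{-L/2}$ indices are frozen.

*The fourth moment.* Fix a unit vector $v$ and put $f_i=\max\{0,(v,\psi_i-u_i)\}$. For $i\in H_v$ we have $f_i\le4|\langle v,\psi_i\rangle|$, so these indices contribute at most $CD$ to $\sum_if_i^4$.

All other indices have $f_i\le4\rho$. The frozen ones among them contribute at most $512N\rho^4e^{-L/2}\le CD$. For the active ones we use $f_i\le4\min\{f_i,\rho\}$ and the stopping rule, which gives
$$\sum_{i\text{ active}}\min\{f_i,\rho\}^4\le Nt_0^4+\int_{t_0}^\rho4t^3N(t_0/t)^6\,dt\le3Nt_0^4\le192D.$$
Thus $\sum_if_i^4\le CD$. Applying this to the multiples of $v$ by the four fourth roots of unity proves the lemma. ∎

It remains to find filters that pass $\psi_j$ and suppress the vectors $u_i$. We use Sudakov's inequality [19, Thm. 7.4.1]. It states that if $z_1,\dots,z_M$ in a real Euclidean space have mutual distances at least $\eta$, and $g$ is a standard Gaussian vector, then
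$$\eta\sqrt{\log M}\le C_0\,\mathbb E\max_a(g,z_a)\tag{11}$$
with an absolute constant $C_0$.

**Theorem IV.2.** *Conditions (4), (5) and (7) imply $m\ge c\alpha^8\min\{N,K^2L^2\}$.*

*Proof.* With $u_i$ from Lemma IV.3, put
$$\mathcal Z=\Big\{\sum_iw_iu_i:\ w\in\mathbb C^N,\ \|w\|_{4/3}\le1\Big\},\qquad q(v)=\max_{z\in\mathcal Z}(v,z)=\Big(\sum_i|\langle v,u_i\rangle|^4\Big)^{1/4}.$$
The set $\mathcal Z$ is compact and convex. Let $g$ be standard Gaussian for the real inner product $(\cdot,\cdot)$. Then $\mathbb E|\langle g,u\rangle|^4=8\|u\|^4$, so $\mathbb Eq(g)\le6\rho N^{1/4}$. Define
$$R=\frac{\alpha\sqrt L}{48C_0\rho N^{1/4}},\qquad J=\{j:\operatorname{dist}(\psi_j,R\mathcal Z)\le\alpha/8\}.$$

Among the columns indexed by $J$, take a maximal family with mutual distances greater than $\alpha/2$, and let $M$ be its size. Their nearest points in $R\mathcal Z$ have mutual distances at least $\alpha/4$. By (11), $M\le e^{L/4}$. Maximality and Lemma IV.2 ii) now give
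$$|J|\le2Ne^{-3L/4}\le N/4.$$

For $j\notin J$, separating $\psi_j$ from $R\mathcal Z$ yields a unit vector $v$ with $(v,\psi_j)\ge\alpha/8+Rq(v)$. Let $\tilde v$ be the multiple of $v$ with $\langle\tilde v,\psi_j\rangle=1$. Then $\|\tilde v\|\le8/\alpha$ and $q(\tilde v)\le1/R$. The triangle inequality in $\ell_4$ and Lemma IV.3 give
$$\lambda_\Psi(j,[N])^{1/4}\le\frac8\alpha(CD)^{1/4}+\frac1R.$$
Since $R^{-4}\le C\alpha^{-4}D$, we have $\lambda_\Psi(j,[N])\le C\alpha^{-4}D$ for at least $3N/4$ indices.

The same holds for $\Phi$, so at least $N/2$ indices satisfy both bounds. Lemma IV.1 i) gives
$$\frac N2\le m(1+C\alpha^{-4}D)\le Cm\,\alpha^{-8}\Big(1+\frac N{K^2L^2}\Big),$$
which is the assertion. ∎

### D. The optimal number of measurements

**Theorem IV.3.** *Let $\kappa>1$, $2\le K\le N$ and $0\le\delta\le1/2$, and define $\Lambda$ by (1). The least number $m_*$ of measurements of a $\kappa$-stable design with failure rate at most $\delta$ satisfies*
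$$c\kappa^{-16}\min\{N,\Lambda(K+\Lambda)\}\le m_*\le C'_\kappa\min\{N,\Lambda(K+\Lambda)\},$$
*where $C'_\kappa$ depends only on $\kappa$. If $\delta\ge e^{-K}$, the same bounds hold for weakly $\kappa$-stable designs.*

*Proof.* The upper bound follows from Theorem III.1 and from the design $A=I_N$, $\mathcal R=\operatorname{diag}$. For the lower bound, apply Corollary II.1 with $\alpha=\kappa^{-2}$.

**Case 1:** $\Lambda\le16K$. Then $\Lambda(K+\Lambda)\le272\min\{K^2,K\log(K/\delta)\}$, and Theorem IV.1 gives the claim. This case uses only weak stability, and it contains all $\delta\ge e^{-K}$.

**Case 2:** $\Lambda>16K$ and $N\le K^2$. The minimum in Theorem IV.1 equals $N$, which gives the claim.

**Case 3:** $\Lambda>16K$ and $N>K^2$. Put $L=\Lambda/(2K)\ge8$. Then $L\le\frac12\log N\le\log(N/K)$ and $\log(1/\delta)\ge\Lambda-\log K\ge KL$. So (7) holds, and Theorem IV.2 applies. Finally, $\Lambda(K+\Lambda)\le8K^2L^2$. ∎

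The case $\delta=0$ has a consequence that does not refer to estimation.

**Corollary IV.1.** *Let $2\le K\le N$ and $0<a\le1$. Let $\Psi$ and $\Phi$ have $N$ columns and any numbers of rows, and suppose that*
$$a\|z\|\le\|\Psi z\|,\ \|\Phi z\|\le a^{-1}\|z\|$$
*for all $K$-sparse $z$. Then*
$$\operatorname{rk}(\Phi\diamond\Psi)\ge c\,a^{16}\min\{N,K^2\log^2N\}.$$

*Proof.* Normalizing the columns preserves the rank and gives (4) and (5) with $\alpha=a^2$ and $\delta=0$. The three cases above use only these conditions, and here $\Lambda=K\log N$. ∎

For fixed $a<1$, random sign matrices or identity matrices attain this bound up to a constant. By contrast, factors that only have Kruskal rank $K$ can have a product of rank $2K-1$, as Vandermonde matrices show.

## V. Conclusions

We have determined, up to constants, how many measurements are needed to read the effective sparsity order from the singular values of a linearly arranged observation vector. The value of reusing samples depends on the guarantee. For typical supports, a suitable arrangement lowers the cost from $K^2$ to $K\log K$, and the logarithm is unavoidable. For all supports, either a non-overlapping Khatri-Rao design or full sampling is optimal up to a constant. When $N\ge K^3$, that cost is the square of the cost of stable recovery.

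Two points remain open. We have not optimized the dependence on $\kappa$. Also, for weak stability with $\delta<e^{-K}$, our bounds only place the optimum between the orders $\min\{N,K^2\}$ and $\min\{N,\Lambda^2\}$.
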